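\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\LA}{\mathrm{LA}}
\newcommand{\Solve}{\mathrm{Solve}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Global Rates for GANs and Other Games\\ with Hidden Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The objective of a generative adversarial network (GAN) is convex-concave in the generated distribution and the discriminator function, but not in the parameters that are trained. We ask how much this loss of convexity costs. We consider zero-sum games that become convex-concave under smooth nondegenerate changes of variables, which are unknown to the algorithm and may depend on the opponent. We prove that a global Nash equilibrium can be found to duality gap $\epsilon$, from any initialization, with $\tilde O(1/\epsilon)$ exact gradients or $\tilde O(1/\epsilon^2)$ stochastic gradients. Up to logarithms, both rates match the lower bounds for convex-concave games. The parametrization costs only a factor that is polynomial in its distortion. Under an error bound the convergence is linear, at a rate set by the condition number alone. The main tool is a regularization that interpolates the iterate with its own past at \textit{every} dyadic time scale, which prevents the rotation of the training dynamics from turning into drift.
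\end{abstract}

\section{\MakeUppercase{Introduction}}

Generative adversarial networks (GANs) \citep{goodfellow} are trained by solving a zero-sum game. As a function of the generated distribution and the discriminator function, this game is convex-concave, and such games are well understood. Duality gap $\epsilon$ takes $\Theta(1/\epsilon)$ exact gradients or $\Theta(1/\epsilon^2)$ stochastic gradients \citep{ny,jnt,ouyang}. Training, however, takes place in parameter space, where this theory does not apply.

\citet{nie} showed that convexity already fails for a GAN that learns the mean of a Gaussian, whose objective is concave in both players. They therefore studied local convergence, and traced the slowness of simultaneous gradient descent (SimGD) to two properties of the Jacobian. One is rotation, which they called the \textit{Phase Factor}. The other is a wide range of time scales, the \textit{Conditioning Factor}. Their regularizer, JARE, is designed to treat both near an equilibrium. This leaves the global question: if a game is convex-concave behind its parametrization, can it be solved from parameter gradients as fast as a convex-concave game?

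In this work, we answer yes, up to logarithmic factors, for smooth nondegenerate parametrizations. Let $L$ be the smoothness constant, $\sigma^2$ the gradient variance, $R$ the size of the domain, and $K\ge1$ the distortion of the parametrization. Our main result, Theorem \ref{thm_main}, reaches duality gap $\epsilon$ with
\begin{align*}
\tilde O\Big(K^3+K^2\,\frac{LR^2}{\epsilon}+K^4\,\frac{\sigma^2R^2}{\epsilon^2}\Big)
\end{align*}
gradient queries. The algorithm never evaluates the hidden maps or their Jacobians, and it returns a single pair of parameter vectors. We first check that the example of \citet{nie} satisfies our assumption and explain why their two factors matter away from the equilibrium. We then introduce a multiscale regularization and show that it solves the game on small balls. Finally, we extend the guarantee to the whole domain and to general parametrizations, including over-parameterized networks and Markov policies.

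\section{\MakeUppercase{Related Work}}

\paragraph{Local convergence of GANs.}
\citet{nagarajan} and \citet{mescheder} established local stability through the Jacobian at an equilibrium. \citet{nie} related the local rate to the phase and the conditioning of its eigenvalues, and \citet{azizian} derived optimal local rates from the shape of the spectrum. These guarantees require a good initialization. A global result for a one-hidden-layer generator and a linear discriminator is due to \citet{balaji}.

\paragraph{Global convergence under hidden convexity.}
Hidden games were introduced by \citet{vgfp}, who showed that gradient dynamics can cycle in them. \citet{flokas} proved convergence for strictly convex-concave latent games with coordinatewise parametrizations. For general parametrizations there are three approaches. The first uses the hidden maps, through preconditioning or surrogate losses \citep{mladenovic,sakos,dorazio}. The second uses the two-sided Polyak-{\L}ojasiewicz inequality \citep{yang}, which follows from latent \textit{strong} convexity. \citet{kalogiannis} create this property by regularization and obtain polynomial rates for convex Markov games. The third uses only gradient dominance. It gives a large power of $1/\epsilon$, for example $\epsilon^{-12.5}$ episodes in Markov games \citep{dfg}.

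Even for hidden convex minimization, the bound of \citet{fhh} for stochastic gradients is $\tilde O(\epsilon^{-3})$. We assume more regularity of the hidden map than they do, namely a Lipschitz Jacobian. To our knowledge, our $\tilde O(\epsilon^{-1})$ rate is new for hidden games accessed through gradients alone, and our $\tilde O(\epsilon^{-2})$ rate under bounded variance is new even for one player.

\paragraph{Algorithmic ingredients.}
Interpolation with an earlier iterate is the Lookahead method \citep{lookahead}. \citet{chavdarova} applied it to GANs, also in nested form, and \citet{pethick} analyzed it for cohypomonotone problems. Our base step is a relaxed form of the method of \citet{tseng}. Our assumption is invexity \citep{hanson} with a Lipschitz kernel, and the good behavior of small balls is a form of the convexity principle of \citet{polyak}. We also borrow ball subproblems \citep{carmon}, two proximal centers moving at different speeds \citep{zheng}, recursive regularization \citep{allenzhu,chenluo}, and the confidence boosting of \citet{ny}. The central new step is Lemma \ref{lem_la}. It shows that nested Lookahead controls the iterates against a test field that is not a gradient, by a telescoping argument in the spirit of \citet{young}.

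\section{\MakeUppercase{Background}}

\subsection{\MakeUppercase{The game and the oracle}}

We consider $\min_{\phi\in\Phi}\max_{\theta\in\Theta}f(\phi,\theta)$, where $\Phi$ and $\Theta$ are compact convex subsets of Euclidean spaces and $f$ is continuously differentiable near $\W\triangleq\Phi\times\Theta$. For a GAN with generator $G_\phi$, discriminator $D_\theta$ and concave losses $g_1,g_2$,
\begin{align}\label{gan}
f(\phi,\theta)=\E_{x\sim P_r}[g_1(D_\theta(x))]+\E_{z\sim P_0}[g_2(D_\theta(G_\phi(z)))].
\end{align}
The quality of $w=(\phi,\theta)$ is measured by the global duality gap
\begin{align*}
\Gap(w)\triangleq\max_{\theta'\in\Theta}f(\phi,\theta')-\min_{\phi'\in\Phi}f(\phi',\theta),
\end{align*}
which vanishes exactly on the set $\W^*$ of Nash equilibria. We write $N_S(w)$ for the normal cone of a convex set $S$ at $w$, and
\begin{align*}
F(w)\triangleq(\nabla_\phi f(w),-\nabla_\theta f(w)),\qquad T(w)\triangleq F(w)+N_{\W}(w).
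\end{align*}
An element $p=(p_\phi,p_\theta)$ of $T(w)$ is called a \textit{residual} at $w$. Vector norms are Euclidean and matrix norms are operator norms.

\begin{assumption}\label{a_oracle}
For all $w,w'\in\W$ we have $\|F(w)\|\le B$ and $\|F(w)-F(w')\|\le L\|w-w'\|+\sigma$. A query at $w\in\W$ returns $F(w)+\xi$, where, conditionally on the past, $\E\xi=0$ and $\E\|\xi\|^2\le\sigma^2$.
\end{assumption}

Smooth games with exact gradients have $\sigma=0$. Taking $L=0$ and $\sigma\ge2B$ gives bounds that do not depend on smoothness at all. Otherwise $B$ enters only through logarithms.

\subsection{\MakeUppercase{Hidden convexity}}

A convex function is bounded below by its linearization along straight lines. After a change of variables the same is true along curves. We assume only this consequence.

\begin{assumption}\label{a_hidden}
There are matrices $M_1(w,\phi')$ and $M_2(w,\theta')$, which are $C$-Lipschitz in each of their two arguments and satisfy $M_1(w,\phi)=I$ and $M_2(w,\theta)=I$ for $w=(\phi,\theta)$, such that for all $w,w'\in\W$ and $p\in T(w)$,
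\begin{align}\label{hidden}
\begin{split}
f(\phi,\theta)-f(\phi',\theta)&\le\ip{p_\phi}{M_1(w,\phi')(\phi-\phi')},\\
f(\phi,\theta')-f(\phi,\theta)&\le\ip{p_\theta}{M_2(w,\theta')(\theta-\theta')}.
\end{split}
\end{align}
\end{assumption}

Let $M(w,w')$ be the block diagonal matrix with blocks $M_1,M_2$, and let $\omega(w,w')\triangleq M(w,w')(w-w')$. Let $R$ be an upper bound on both the diameter of $\W$ and $\|\omega\|$. The \textit{distortion} is $K\triangleq1+CR$. Convex-concave games have $M=I$ and $K=1$. By (\ref{hidden}), every $p\in T(w)$ satisfies
\begin{align}\label{dom}
f(w)-\min_{\Phi}f(\cdot,\theta)\le R\|p_\phi\|,\qquad \max_{\Theta}f(\phi,\cdot)-f(w)\le R\|p_\theta\|.
\end{align}
Hence $\W^*=\{w:0\in T(w)\}$, which is nonempty by Brouwer's theorem. The algorithm is given the numbers $B,L,\sigma,C,R$, but it has no access to $M$.

\section{\MakeUppercase{A simple GAN example}}\label{sec_simple}

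We begin with a case in which Assumption \ref{a_hidden} can be checked by hand. General parametrizations are treated in Lemma \ref{lem_param}.

\begin{lemma}\label{lem_scalar}
Suppose that $\nabla_\phi f(w)=h(w)\,v(\theta)$ for a positive Lipschitz scalar function $h$ and a vector function $v$. Then the first inequality in (\ref{hidden}) holds with $M_1$ a multiple of the identity. The symmetric statement holds for $\theta$.
\end{lemma}
\emph{Proof:} See Appendix \ref{p_scalar}. \hfill$\square$

The example of \citet{nie} has Gaussian $P_r$ and $P_0$, a generator $G_\phi(z)=\phi+z$, a discriminator $D_\theta(x)=\theta^Tx$, and the logistic loss. Its objective is concave in $\theta$, and $\nabla_\phi f=\theta\,\E[g_2'(\theta^T(\phi+z))]$ with $g_2'<0$. This concave-concave game therefore satisfies Assumption \ref{a_hidden} on every compact convex domain $\Phi\times\Theta$.

The assumption does not make the gradient point toward the equilibrium. On $[-1,1]^2$, consider
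\begin{align*}
f(\phi,\theta)=\phi\theta+\tfrac1{12}(\phi^2\theta^4-\phi^4\theta^2).
\end{align*}
Here $\partial_\phi f/\theta$ and $\partial_\theta f/\phi$ are polynomials bounded below by $1/2$, so Lemma \ref{lem_scalar} applies to both players. The only equilibrium is the origin. Yet $\ip{F(w)}{w}=-\frac16\phi^2\theta^2\|w\|^2$, so even the continuous-time limit of SimGD moves outward as it rotates.

The following picture motivates our method, although the proofs do not rely on it.
\begin{itemize}
\item \textit{The Phase Factor creates drift.} The convex analysis integrates $\ip{\dot w}{w-w^*}$, which is the derivative of a squared distance. We must integrate $\ip{\dot w}{\omega(w,w^*)}$ instead, and $\omega(\cdot,w^*)$ need not be a gradient. Each loop of the trajectory then contributes an error proportional to its area.
\item \textit{The Conditioning Factor spreads the drift over all time scales.} JARE with strength $\gamma$ damps a bilinear mode of frequency $s$ at rate $\gamma s^2$. The damping per revolution is of order $\gamma s$, which is too weak for slow modes unless $\gamma$ is large. A large $\gamma$ forces a small step size.
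\end{itemize}
We therefore look for a regularization that removes a fixed fraction of the motion per revolution, whatever the frequency.

\section{\MakeUppercase{Multiscale Regularization}}\label{sec_multi}

\subsection{\MakeUppercase{Local games}}

Fix $\beta\in(0,1/4]$. A \textit{local game} has a center $c=(a,b)\in\W$, a radius $\rho>0$ with $8C\rho\le\beta$, and weights $\lambda_1\ge\lambda_2>0$. With $\Ball$ denoting a closed ball, its domain and objective are
\begin{align*}
S&\triangleq(\Phi\cap\Ball(a,\rho))\times(\Theta\cap\Ball(b,\rho)),\\
\tilde f(w)&\triangleq f(w)+\tfrac{\lambda_1}2\|\phi-a\|^2-\tfrac{\lambda_2}2\|\theta-b\|^2.
\end{align*}
We put $\tilde F\triangleq(\nabla_\phi\tilde f,-\nabla_\theta\tilde f)$ and $\tilde T\triangleq\tilde F+N_S$. The weights may be far smaller than $L$, so a local game is in general still nonconvex-nonconcave.

\begin{lemma}\label{lem_local}
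Under Assumption \ref{a_hidden}, there is a unique $w^\star=(\phi^\star,\theta^\star)\in S$ with $0\in\tilde T(w^\star)$. It is a saddle point of $\tilde f$ on $S$, and it has the following properties.
\begin{itemize}
\item[(i)] For all $w\in S$ and $\tilde p\in\tilde T(w)$, we have $\ip{\tilde p}{\omega(w,w^\star)}\ge\frac{\lambda_2}4\|w-w^\star\|^2$.
\item[(ii)] There are $\Lambda_1\ge\lambda_1$ and $\Lambda_2\ge\lambda_2$ such that
\[p^\star\triangleq-(\Lambda_1(\phi^\star-a),\Lambda_2(\theta^\star-b))\in T(w^\star).\]
Moreover, $\Lambda_1=\lambda_1$ if $\|\phi^\star-a\|<\rho$, and $\Lambda_2=\lambda_2$ if $\|\theta^\star-b\|<\rho$.
\item[(iii)] For all $\phi'\in\Phi$ and $\theta'\in\Theta$,
\begin{align*}
f(\phi',\theta^\star)-f(w^\star)&\ge\tfrac{\Lambda_1}2\big(\|\phi^\star-a\|^2-\|\phi'-a\|^2\big),\\
f(w^\star)-f(\phi^\star,\theta')&\ge\tfrac{\Lambda_2}2\big(\|\theta^\star-b\|^2-\|\theta'-b\|^2\big).
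\end{align*}
\end{itemize}
\end{lemma}
\emph{Proof:} See Appendix \ref{p_local}. \hfill$\square$

We call $w^\star$ the \textit{local solution} and $p^\star$ its residual.

\subsection{\MakeUppercase{Nested Lookahead}}

Let $\Pi$ be the projection onto $S$, and let $\hat F$ be the estimate of $\tilde F$ obtained from one query. The base step makes one query at $\Pi w$ and one at $\bar w$:
\begin{align}\label{base}
\begin{split}
\bar w&=\Pi\big(w-\eta\hat F(\Pi w)\big),\\
\LA_0(w)&=w-\tfrac12\big[w-\bar w+\eta\big(\hat F(\bar w)-\hat F(\Pi w)\big)\big].
\end{split}
\end{align}
Level $j$ runs level $j-1$ twice and then moves slightly back toward its own starting point:
\begin{align}\label{nest}
\LA_j(w)=\frac{\LA_{j-1}(\LA_{j-1}(w))+\beta w}{1+\beta}.
\end{align}
Thus $\LA_j$ makes $2^j$ base steps and stores $O(j)$ vectors. The iterates may leave $S$, but all queries lie in $S$. The next lemma explains the purpose of the interpolation.

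\begin{lemma}\label{lem_la}
Let $\Omega$ be a vector field such that $w\mapsto\Omega(w)-w$ is $\beta$-Lipschitz, and define
\begin{align*}
\mathcal E(w,w')\triangleq\ip{w-w'}{\Omega(w)}-\tfrac{1+\beta}2\|w-w'\|^2.
\end{align*}
Then for all points $w,w',w''$,
\begin{align*}
\mathcal E(w,w')+\mathcal E(w',w'')\le(1+\beta)\,\mathcal E\Big(w,\frac{w''+\beta w}{1+\beta}\Big).
\end{align*}
\end{lemma}
\emph{Proof:} See Appendix \ref{p_la}. \hfill$\square$

For $\beta=0$, the quantity $\mathcal E$ is the decrease of half a squared distance, and the lemma is the usual telescoping identity. For $\beta>0$ there may be no potential function, but telescoping survives at the price of a factor $1+\beta$ per level. A run of length $n$ has only $\log_2n$ levels, so the total price is constant when $\beta$ is of order $1/\log n$.

\begin{theorem}\label{thm_local}
Let Assumptions \ref{a_oracle} and \ref{a_hidden} hold, and let $\eta\le\frac1{2(L+\lambda_1)}$ and $(j+1)\beta\le1$. Then the average $\hat w$ of the $2^j$ points $\bar w$ produced by $\LA_j(c)$ satisfies
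\begin{align*}
\E\|\hat w-w^\star\|^2\le\frac{24\rho^2}{\eta\lambda_22^j}+\frac{36\eta\sigma^2}{\lambda_2}.
\end{align*}
\end{theorem}
\emph{Proof:} See Appendix \ref{p_thm_local}. \hfill$\square$

We turn this into a subroutine $\Solve(c,\rho,\lambda_1,\lambda_2;\alpha)$ with relative accuracy $\alpha\in(0,1/8]$. It takes
\[\eta=\min\Big\{\frac1{2(L+\lambda_1)},\ \frac{\lambda_2\alpha^2\rho^2}{2592\,\sigma^2}\Big\}\]
and the least $j$ with $2^j\ge1728/(\eta\lambda_2\alpha^2)$, so that
\begin{align}\label{cost}
2^j=O\Big(\frac{L+\lambda_1}{\alpha^2\lambda_2}+\frac{\sigma^2}{\alpha^4\lambda_2^2\rho^2}\Big).
\end{align}
Provided that $(j+1)\beta\le1$, the mean squared error is at most $(\alpha\rho)^2/36$. A run therefore lands within $\alpha\rho/3$ of $w^\star$ with conditional probability at least $3/4$.

The subroutine makes $\nu$ runs. It returns one that is within $2\alpha\rho/3$ of more than half of the runs, or any run if there is none. By the Azuma-Hoeffding inequality, more than half of the runs are within $\alpha\rho/3$ of $w^\star$ with probability at least $1-e^{-\nu/8}$. Since two majorities intersect, the output is then within $\alpha\rho$ of $w^\star$, and we say that the call \textit{succeeds}. If $\sigma=0$, a single run always succeeds.

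\section{\MakeUppercase{Global Convergence in General Games}}\label{sec_global}

\subsection{\MakeUppercase{From local games to the equilibrium}}

Given $0<\epsilon\le BR$ and an integer $J\ge4$, set
\begin{gather*}
H=\Big\lceil\log_2\frac{4BR}\epsilon\Big\rceil,\qquad\alpha=\frac1{192H},\qquad\beta=\frac1J,\qquad\rho_k=\frac{2^{-k}R}{8JK},\\
\lambda_1=\frac\epsilon{64R\rho_0},\qquad\lambda_2=\frac{\lambda_1\rho_0}{16R}=\frac\epsilon{1024R^2}.
\end{gather*}
Note that $8C\rho_k\le\beta$ for all $k\ge0$. We take the smallest $J$ for which every call below has $j+1\le J$. This $J$ is logarithmic in the problem parameters. The algorithm starts from any $(a,b)\in\W$ and has two stages.

\paragraph{Search.}
Repeat the following round. Compute $\hat w=(\hat\phi,\hat\theta)=\Solve((a,b),\rho_0,\lambda_1,\lambda_2;\alpha)$.
\begin{itemize}
\item If $\|\hat\theta-b\|>\frac34\rho_0$, set $b\leftarrow\hat\theta$ (a \textit{discriminator move}).
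\item Otherwise, if $\|\hat\phi-a\|>\frac34\rho_0$, set $a\leftarrow\hat\phi$ (a \textit{generator move}).
\item Otherwise, end the search.
\end{itemize}

\paragraph{Refinement.}
For $k=1,\dots,H$, set $\hat w\leftarrow\Solve\big(\hat w,\rho_k,\frac\epsilon{R\rho_k},\frac\epsilon{R\rho_k};\alpha\big)$. Return $\hat w$.

\medskip
The generator's center moves only when the discriminator has settled inside its ball. This rule prevents the centers from cycling.

\begin{lemma}\label{lem_search}
As long as all calls succeed, the search lasts at most $O\big((R/\rho_0)^2\log^2(2+B/(\lambda_2\rho_0))\big)$ rounds. In the round that ends it, the local solution has $\|p^\star\|\le\epsilon/(32R)$.
\end{lemma}
\emph{Proof:} See Appendix \ref{p_search}. \hfill$\square$

The search ends near a good point, but its own output may have a large gap. The refinement halves the distance to a good point in each round, while the residual of that point grows only slightly.

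\begin{lemma}\label{lem_refine}
Consider a local game with center $c$, radius $\rho$ and both weights equal to $\lambda$. Suppose that some $v\in\W$ with $\|v-c\|\le r\le\rho/8$ has a residual $q\in T(v)$ with $\|q\|\le\lambda\rho/8$. Then
\[\|p^\star\|\le(1+6C\rho)\|q\|+3\lambda r.\]
\end{lemma}
\emph{Proof:} See Appendix \ref{p_refine}. \hfill$\square$

We can now state the main result.

\begin{theorem}\label{thm_main}
Let Assumptions \ref{a_oracle} and \ref{a_hidden} hold, and let $0<\epsilon\le BR$ and $0<\delta<1$. From any initialization, with a logarithmic number $\nu$ of runs per call, the algorithm returns with probability at least $1-\delta$ a point $\hat w\in\W$ with $\Gap(\hat w)\le\epsilon$, after
\begin{align*}
\tilde O\Big(K^3+K^2\,\frac{LR^2}{\epsilon}+K^4\,\frac{\sigma^2R^2}{\epsilon^2}\Big)
\end{align*}
queries. Here $\tilde O$ hides a universal constant and powers of $\log(2+K+LR^2/\epsilon+(B+\sigma)R/\epsilon+1/\delta)$. If $\sigma=0$, the algorithm is deterministic and always succeeds.
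\end{theorem}
\emph{Proof:} See Appendix \ref{p_main}. \hfill$\square$

For bounded distortion, neither rate can be improved beyond logarithms, because the class contains all convex-concave games. On those, deterministic first-order methods need $\Omega(LR^2/\epsilon)$ queries in sufficiently high dimension \citep{ouyang}, and every method needs $\Omega(\sigma^2R^2/\epsilon^2)$ stochastic queries \citep{ny}. Table \ref{tab} compares the theorem with earlier approaches.

\begin{table}[t]
\small\centering
\begin{tabular}{l|ccc}
\hline
Approach & uses the hidden maps & latent strong convexity & suboptimal power of $1/\epsilon$\\
\hline
Preconditioning, surrogates & \checkmark & & \\
Two-sided Polyak-{\L}ojasiewicz & & \checkmark & \\
Gradient dominance & & & \checkmark\\
Theorem \ref{thm_main} & & & \\
\hline
\end{tabular}
\caption{The main cost of each approach to games with hidden convexity.}\label{tab}
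\end{table}

The same subroutine gives linear convergence when the equilibria are nondegenerate.

\begin{corollary}\label{cor_linear}
Suppose in addition that $\sigma=0$ and that $\dist(w,\W^*)\le\|p\|/\mu$ for all $w\in\W$ and $p\in T(w)$. Let $\kappa=1+L/\mu$. Then for $\epsilon\le R/2$, a point within distance $\epsilon$ of $\W^*$ can be found from any initialization with
\[\tilde O(K^3\kappa)+O\big(\kappa\log(R/\epsilon)\big)\]
queries, where the first term does not depend on $\epsilon$.
\end{corollary}
\emph{Proof:} See Appendix \ref{p_linear}. \hfill$\square$

Near an interior equilibrium with a nonsingular Jacobian, the best constants $L$ and $\mu$ approach its extreme singular values. Thus $\kappa$ is a global counterpart of the Conditioning Factor. The Phase Factor does not appear in the bound.

\subsection{\MakeUppercase{General parametrizations}}

It remains to see which parametrizations satisfy Assumption \ref{a_hidden}. We state the answer for the generator. The discriminator is treated symmetrically, with $-f$ in place of $f$.

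\begin{lemma}\label{lem_param}
Let $f(\phi,\theta)=\ell(u(\phi,\theta),\theta)$, where $u$ has a Lipschitz derivative and $\ell(\cdot,\theta)$ is differentiable and convex on a convex set containing $u(\Phi,\theta)$. Then a matrix $M_1$ as in Assumption \ref{a_hidden} exists in either of the following cases.
\begin{itemize}
\item[(i)] Each $u(\Phi,\theta)$ is convex, and $\pi(u(\phi,\theta))=\phi$ for a map $\pi$ that has a Lipschitz derivative on a neighborhood of $u(\W)$.
\item[(ii)] The set $\Phi$ is a ball of radius $R_0$, and $\partial_\phi u$ is $L_u$-Lipschitz and has full row rank, with singular values at least $s>0$, where $L_uR_0\le s$.
\end{itemize}
In both cases $M_1$, and hence its Lipschitz constant, does not depend on $\ell$.
\end{lemma}
\emph{Proof:} See Appendix \ref{p_param}. \hfill$\square$

On a finite sample space, the objective (\ref{gan}) is affine in the vector of generated probabilities (with one redundant coordinate dropped) and concave in the vector of logits. For the Wasserstein loss with $D_\theta(x)=\ip{v(\theta)}{\psi(x)}$, it is bi-affine in $\E\psi(G_\phi(z))$ and $v(\theta)$. In these settings, case (ii) is the usual over-parameterization condition on the networks.

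Case (i) allows arbitrarily large distortion. It covers directly parametrized policies in finite discounted zero-sum Markov games whose initial distribution has full support. There $u$ is the player's state-action occupancy measure, its range is a polytope, and $\pi$ normalizes $u$ at each state. Each player's loss may be any smooth convex function of its own occupancy measure, as in the convex Markov games of \citet{kalogiannis}. In this example $u$ depends on the opponent, so there need not be a single latent game to precondition.

\section{\MakeUppercase{Discussion and Conclusions}}

We showed that hiding a convex-concave game behind smooth nondegenerate parametrizations leaves its complexity exponents unchanged, for both exact and stochastic gradients. Nested Lookahead controls rotation at all time scales inside a ball whose radius depends only logarithmically on the accuracy. A simple rule for moving the two balls then leads to a global equilibrium.

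The result has limitations. Nondegeneracy is a real restriction on the networks, and we make no claim about GANs whose generator Jacobian loses rank. We do not know whether the powers of $K$ are optimal, or whether the logarithms are needed. The algorithm also requires bounds on the problem constants, and its numerical constants were chosen for the proofs and have not been tested in experiments. An adaptive version would be a natural next step.

\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{allenzhu} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.
\bibitem[Azizian et al.(2020)]{azizian} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel. Accelerating smooth games by manipulating spectral shapes. In \emph{AISTATS}, 2020.
\bibitem[Balaji et al.(2021)]{balaji} Y. Balaji, M. Sajedi, N. M. Kalibhat, M. Ding, D. St\"oger, M. Soltanolkotabi, and S. Feizi. Understanding overparameterization in generative adversarial networks. arXiv:2104.05605, 2021.
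\bibitem[Carmon et al.(2020)]{carmon} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. In \emph{NeurIPS}, 2020.
\bibitem[Chavdarova et al.(2021)]{chavdarova} T. Chavdarova, M. Pagliardini, S. U. Stich, F. Fleuret, and M. Jaggi. Taming GANs with Lookahead-minmax. In \emph{ICLR}, 2021.
\bibitem[Chen and Luo(2024)]{chenluo} L. Chen and L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. \emph{JMLR}, 25, 2024.
\bibitem[Daskalakis et al.(2020)]{dfg} C. Daskalakis, D. J. Foster, and N. Golowich. Independent policy gradient methods for competitive reinforcement learning. In \emph{NeurIPS}, 2020.
\bibitem[D'Orazio et al.(2025)]{dorazio} R. D'Orazio, D. Vucetic, Z. Liu, J. L. Kim, I. Mitliagkas, and G. Gidel. Solving hidden monotone variational inequalities with surrogate losses. In \emph{ICLR}, 2025.
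\bibitem[Fatkhullin et al.(2025)]{fhh} I. Fatkhullin, N. He, and Y. Hu. Stochastic optimization under hidden convexity. \emph{SIAM J. Optim.}, 2025.
\bibitem[Flokas et al.(2021)]{flokas} L. Flokas, E.-V. Vlatakis-Gkaragkounis, and G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. arXiv:2101.05248, 2021.
\bibitem[Goodfellow et al.(2014)]{goodfellow} I. Goodfellow, J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio. Generative adversarial nets. In \emph{NIPS}, 2014.
\bibitem[Hanson(1981)]{hanson} M. A. Hanson. On sufficiency of the Kuhn-Tucker conditions. \emph{J. Math. Anal. Appl.}, 80, 1981.
\bibitem[Juditsky et al.(2011)]{jnt} A. Juditsky, A. Nemirovski, and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. \emph{Stochastic Systems}, 1, 2011.
\bibitem[Kalogiannis et al.(2025)]{kalogiannis} F. Kalogiannis, E.-V. Vlatakis-Gkaragkounis, I. Gemp, and G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120, 2025.
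\bibitem[Mescheder et al.(2018)]{mescheder} L. Mescheder, A. Geiger, and S. Nowozin. Which training methods for GANs do actually converge? In \emph{ICML}, 2018.
\bibitem[Mladenovic et al.(2022)]{mladenovic} A. Mladenovic, I. Sakos, G. Gidel, and G. Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. In \emph{ICLR}, 2022.
\bibitem[Nagarajan and Kolter(2017)]{nagarajan} V. Nagarajan and J. Z. Kolter. Gradient descent GAN optimization is locally stable. In \emph{NIPS}, 2017.
\bibitem[Nemirovski and Yudin(1983)]{ny} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem[Nie and Patel(2019)]{nie} W. Nie and A. B. Patel. Towards a better understanding and regularization of GAN training dynamics. In \emph{UAI}, 2019. arXiv:1806.09235.
\bibitem[Ouyang and Xu(2021)]{ouyang} Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Math. Program.}, 185, 2021.
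\bibitem[Pethick et al.(2023)]{pethick} T. Pethick, W. Xie, and V. Cevher. Stable nonconvex-nonconcave training via linear interpolation. In \emph{NeurIPS}, 2023.
\bibitem[Polyak(2001)]{polyak} B. T. Polyak. Convexity of nonlinear image of a small ball with applications to optimization. \emph{Set-Valued Analysis}, 9, 2001.
\bibitem[Sakos et al.(2023)]{sakos} I. Sakos, E.-V. Vlatakis-Gkaragkounis, P. Mertikopoulos, and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. In \emph{NeurIPS}, 2023. arXiv:2312.16609.
\bibitem[Tseng(2000)]{tseng} P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. \emph{SIAM J. Control Optim.}, 38, 2000.
\bibitem[Vlatakis-Gkaragkounis et al.(2019)]{vgfp} E.-V. Vlatakis-Gkaragkounis, L. Flokas, and G. Piliouras. Poincar\'e recurrence, cycles and spurious equilibria in gradient-descent-ascent for non-convex non-concave zero-sum games. In \emph{NeurIPS}, 2019.
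\bibitem[Yang et al.(2020)]{yang} J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. In \emph{NeurIPS}, 2020.
\bibitem[Young(1936)]{young} L. C. Young. An inequality of the H\"older type, connected with Stieltjes integration. \emph{Acta Math.}, 67, 1936.
\bibitem[Zhang et al.(2019)]{lookahead} M. R. Zhang, J. Lucas, G. Hinton, and J. Ba. Lookahead optimizer: $k$ steps forward, 1 step back. In \emph{NeurIPS}, 2019.
\bibitem[Zheng et al.(2023)]{zheng} T. Zheng, L. Zhu, A. M.-C. So, J. Blanchet, and J. Li. Universal gradient descent ascent method for nonconvex-nonconcave minimax optimization. In \emph{NeurIPS}, 2023.
\end{thebibliography}

\newpage
\appendix
\begin{center}\textbf{\Large Appendix}\end{center}

\section{Proofs in Section \ref{sec_simple}}

\subsection{Proof of Lemma \ref{lem_scalar}}\label{p_scalar}

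Define
\[m(w,\phi')=\frac1{h(w)}\int_0^1h(\phi+t(\phi'-\phi),\theta)\,dt.\]
Since $h$ is Lipschitz and bounded away from zero on the compact set $\W$, the function $m$ is positive and Lipschitz, and $m(w,\phi)=1$. Integrating $\nabla_\phi f$ along the segment gives
\[f(\phi,\theta)-f(\phi',\theta)=m\,\ip{\nabla_\phi f(w)}{\phi-\phi'}.\]
Every $n\in N_\Phi(\phi)$ satisfies $m\ip n{\phi-\phi'}\ge0$. So $M_1=mI$ has the required properties. \hfill$\square$

\section{Proofs in Section \ref{sec_multi}}

\subsection{Proof of Lemma \ref{lem_local}}\label{p_local}

The point $a\in\Phi$ is interior to $\Ball(a,\rho)$, so the normal cone of $\Phi\cap\Ball(a,\rho)$ is the sum of the two normal cones. The same holds for $\Theta$. Hence every $\tilde p\in\tilde T(w)$ can be written as
\begin{align}\label{split}
\tilde p=p+(\Lambda_1(\phi-a),\Lambda_2(\theta-b)),\qquad p\in T(w),
\end{align}
where $\Lambda_i\ge\lambda_i$, with equality unless the corresponding player is on the boundary of its ball.

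For $w\in S$ and $\phi'\in\Phi$, we have $\|M_1(w,\phi')-I\|\le C\|\phi-\phi'\|$ and $C\|\phi-a\|\le1/4$. Therefore
\begin{align*}
\ip{\phi-a}{M_1(\phi-\phi')}&\ge\ip{\phi-a}{\phi-\phi'}-\tfrac14\|\phi-\phi'\|^2\\
&=\tfrac12\|\phi-a\|^2-\tfrac12\|\phi'-a\|^2+\tfrac14\|\phi-\phi'\|^2.
\end{align*}
Combining this with (\ref{hidden}) and (\ref{split}), and arguing in the same way for $\theta$, we obtain
\begin{align}\label{star}
\begin{split}
\ip{\tilde p_\phi}{M_1(\phi-\phi')}&\ge f(w)-f(\phi',\theta)+\tfrac{\Lambda_1}2\big(\|\phi-a\|^2-\|\phi'-a\|^2\big)+\tfrac{\Lambda_1}4\|\phi-\phi'\|^2,\\
\ip{\tilde p_\theta}{M_2(\theta-\theta')}&\ge f(\phi,\theta')-f(w)+\tfrac{\Lambda_2}2\big(\|\theta-b\|^2-\|\theta'-b\|^2\big)+\tfrac{\Lambda_2}4\|\theta-\theta'\|^2.
\end{split}
\end{align}
If $w'\in S$, we may replace $\Lambda_i$ by $\lambda_i$ in (\ref{star}). Indeed, $\Lambda_1>\lambda_1$ implies $\|\phi-a\|=\rho\ge\|\phi'-a\|$, and likewise for $\Lambda_2$. Adding the two lines then gives
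\begin{align}\label{strong}
\ip{\tilde p}{\omega(w,w')}\ge\tilde f(\phi,\theta')-\tilde f(\phi',\theta)+\tfrac{\lambda_2}4\|w-w'\|^2\qquad(w,w'\in S).
\end{align}

By Brouwer's theorem, the map $w\mapsto\Pi(w-\tilde F(w))$ has a fixed point $w^\star\in S$, and so $0\in\tilde T(w^\star)$. Taking $w=w^\star$ and $\tilde p=0$ in (\ref{strong}) shows that $\tilde f(\phi^\star,\theta')\le\tilde f(\phi',\theta^\star)$ for all $w'\in S$. This is the saddle point property. Taking $w'=w^\star$ in (\ref{strong}) now proves (i), and (i) implies uniqueness. Finally, (ii) and (iii) are (\ref{split}) and (\ref{star}) with $w=w^\star$ and $\tilde p=0$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem_la}}\label{p_la}

Let $d_1=w-w'$ and $d_2=w'-w''$. Then $\Omega(w')=\Omega(w)-d_1+r$ with $\|r\|\le\beta\|d_1\|$. Since $\ip r{d_2}\le\frac\beta2(\|d_1\|^2+\|d_2\|^2)$, we have
\begin{align*}
\mathcal E(w,w')+\mathcal E(w',w'')
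&=\ip{d_1+d_2}{\Omega(w)}-\ip{d_1}{d_2}+\ip r{d_2}-\tfrac{1+\beta}2\big(\|d_1\|^2+\|d_2\|^2\big)\\
&\le\ip{d_1+d_2}{\Omega(w)}-\tfrac12\|d_1+d_2\|^2.
\end{align*}
The point $w^+=(w''+\beta w)/(1+\beta)$ satisfies $d_1+d_2=(1+\beta)(w-w^+)$. The last line therefore equals $(1+\beta)\mathcal E(w,w^+)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm_local}}\label{p_thm_local}

\textbf{The test field.} For $w\in S$, let $V(w)=(M(w,w^\star)-I)(w-w^\star)$. The diameter of $S$ is at most $3\rho$, so for $w,w'\in S$,
\begin{align*}
\|V(w)-V(w')\|&\le\|M(w,w^\star)-M(w',w^\star)\|\,\|w-w^\star\|+\|M(w',w^\star)-I\|\,\|w-w'\|\\
&\le6C\rho\,\|w-w'\|.
\end{align*}
On the whole space define $\Omega(w)=w-w^\star+V(\Pi w)$. Then $\Omega(w)-w$ is $\beta$-Lipschitz, $\Omega=\omega(\cdot,w^\star)$ on $S$, and $\Omega(w^\star)=0$.

\textbf{One base step.} In (\ref{base}), let $\xi$ and $\xi'$ be the errors of the first and second query. Put $e=w-\bar w$ and $d=e+\eta(\hat F(\bar w)-\hat F(\Pi w))$, so that the output is $w^+=w-d/2$. The definition of $\bar w$ gives $e-\eta\hat F(\Pi w)\in N_S(\bar w)$. Hence $d=\eta(\tilde p+\xi')$ for some $\tilde p\in\tilde T(\bar w)$, and Lemma \ref{lem_local}(i) yields
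\begin{align}\label{lower}
\ip d{\Omega(\bar w)}\ge\tfrac{\eta\lambda_2}4\|\bar w-w^\star\|^2+\eta\ip{\xi'}{\Omega(\bar w)}.
\end{align}
For an upper bound, let $Z=\sigma+\|\xi\|+\|\xi'\|$, so that $\E Z^2\le9\sigma^2$. Since $\|\Pi w-\bar w\|\le\|e\|$ and $\eta(L+\lambda_1)\le1/2$, we have $\|d-e\|\le\frac12\|e\|+\eta Z$. Thus $\frac12\|d-e\|^2\le\frac14\|e\|^2+\eta^2Z^2$. Using $\beta\le1/4$,
\begin{align}\label{upper}
\begin{split}
\ip d{\Omega(\bar w)}&\le\ip d{\Omega(w)}-\ip de+\beta\|d\|\|e\|\\
&\le\ip d{\Omega(w)}-\tfrac{1-\beta}2\big(\|d\|^2+\|e\|^2\big)+\tfrac12\|d-e\|^2\\
&\le\ip d{\Omega(w)}-\tfrac{1+\beta}4\|d\|^2+\eta^2Z^2\;=\;2\,\mathcal E(w,w^+)+\eta^2Z^2.
\end{split}
\end{align}

\textbf{Summation.} Let $w_t$ and $w_t^+$ be the input and output of the $t$-th base step. By (\ref{nest}), Lemma \ref{lem_la} and induction on the level, every realization of the run satisfies
\begin{align*}
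\sum_{t=1}^{2^j}\mathcal E(w_t,w_t^+)\le(1+\beta)^j\,\mathcal E(c,\LA_j(c))\le\tfrac12(1+\beta)^{j-1}\|\Omega(c)\|^2\le3\rho^2.
\end{align*}
The second inequality maximizes $\mathcal E(c,\cdot)$. The third uses $\|\Omega(c)\|\le(1+\beta)\sqrt2\rho$ and $(1+\beta)^{j+1}\le3$.

We now sum (\ref{lower}) and (\ref{upper}) over $t$ and take expectations. The terms $\ip{\xi'}{\Omega(\bar w)}$ have mean zero, because $\bar w$ is determined before the second query. This gives
\[\tfrac{\eta\lambda_2}4\sum_t\E\|\bar w_t-w^\star\|^2\le6\rho^2+9\cdot2^j\eta^2\sigma^2,\]
and Jensen's inequality completes the proof. \hfill$\square$

\section{Proofs in Section \ref{sec_global}}

\subsection{Proof of Lemma \ref{lem_search}}\label{p_search}

Write $\rho=\rho_0$ and $U(\phi)=\max_\Theta f(\phi,\cdot)$. The oscillation of $f$ on $\W$ is at most $BR$. Every output is within $\rho/8$ of its local solution. So if a player's output is farther than $\frac34\rho$ from its center, its local solution is at distance at least $\frac58\rho$. Otherwise that solution is in the interior of the ball, and $\Lambda_i=\lambda_i$. We will use that $\frac12\big((\frac58)^2-(\frac18)^2\big)=\frac3{16}$.

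\textbf{Discriminator moves.} Consider consecutive rounds $k=1,2,\dots$ that all end in a discriminator move, with local solutions $w_k=(\phi_k,\theta_k)$. The center $a$ is the same in all of them. Let $\chi(\phi)=\frac{\lambda_1}2\|\phi-a\|^2$. With minima taken over $\Phi\cap\Ball(a,\rho)$, define
\begin{align*}
\psi_k=\min\,[f(\cdot,\theta_k)+\chi]=f(w_k)+\chi(\phi_k),\qquad e_k=\min\,[U+\chi]-\psi_k.
\end{align*}
The second expression for $\psi_k$ is the saddle point property. We have $0\le e_k\le U(a)-\min_\W f\le BR$. By (\ref{dom}) and Lemma \ref{lem_local}(ii), we also have $e_k\le U(\phi_k)-f(w_k)\le\Lambda_2\rho R$, where $\Lambda_2$ belongs to round $k$.

For $k\ge2$, the center $b$ of round $k$ satisfies $\|\theta_{k-1}-b\|\le\rho/8$ and $\|\theta_k-b\|\ge\frac58\rho$. Lemma \ref{lem_local}(iii) gives
\[\psi_k\ge f(\phi_k,\theta_{k-1})+\chi(\phi_k)+\tfrac3{16}\Lambda_2\rho^2\ge\psi_{k-1}+\tfrac3{16}\Lambda_2\rho^2.\]
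Since $e_k+\lambda_2\rho R\le2\Lambda_2\rho R$, it follows that
\[e_{k-1}+\lambda_2\rho R\ge\Big(1+\frac{3\rho}{32R}\Big)(e_k+\lambda_2\rho R).\]
Hence there are $O\big((R/\rho)\log(2+B/(\lambda_2\rho))\big)$ consecutive discriminator moves at most.

\textbf{Generator moves.} Now let $w_i=(\phi_i,\theta_i)$ be the local solution in the round of the $i$-th generator move. In that round $\Lambda_2=\lambda_2$, so (\ref{dom}) gives
\[U(\phi_i)-f(w_i)\le\lambda_2\rho R=\tfrac1{16}\lambda_1\rho^2\le\tfrac1{16}\Lambda_1\rho^2.\]
For $i\ge2$, the center $a$ satisfies $\|\phi_{i-1}-a\|\le\rho/8$ and $\|\phi_i-a\|\ge\frac58\rho$. Lemma \ref{lem_local}(iii) gives
\[U(\phi_{i-1})\ge f(\phi_{i-1},\theta_i)\ge f(w_i)+\tfrac3{16}\Lambda_1\rho^2\ge U(\phi_i)+\tfrac18\Lambda_1\rho^2.\]
Let $e_i'=U(\phi_i)-\min_\Phi U\in[0,BR]$. Since $\min_\Phi U\ge\min_\Phi f(\cdot,\theta_i)$, we have $e_i'\le\Gap(w_i)\le2\Lambda_1\rho R$ by (\ref{dom}). Thus $e_i'+\lambda_1\rho R\le3\Lambda_1\rho R$, and
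\[e_{i-1}'+\lambda_1\rho R\ge\Big(1+\frac\rho{24R}\Big)(e_i'+\lambda_1\rho R).\]
Hence there are $O\big((R/\rho)\log(2+B/(\lambda_1\rho))\big)$ generator moves in total.

Multiplying the two bounds gives the number of rounds. In the last round both players are in the interior of their balls, so $\|p^\star\|\le2\lambda_1\rho=\epsilon/(32R)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem_refine}}\label{p_refine}

Let $s=w^\star-v$, so that $\|s\|\le\sqrt2\rho+\rho/8\le2\rho$. Let $\tau=2C\rho\le1/16$. Both $M(w^\star,v)$ and $M(v,w^\star)$ are within $\tau$ of $I$. Add the inequalities (\ref{hidden}) for the pair $(w^\star,v)$ to those for the pair $(v,w^\star)$. The values of $f$ cancel, leaving $0\le\ip{p^\star}{M(w^\star,v)s}-\ip q{M(v,w^\star)s}$. Hence
\begin{align}\label{hypo}
-\ip{p^\star}s\le\big(\tau\|p^\star\|+(1+\tau)\|q\|\big)\|s\|.
\end{align}

Suppose that $\Lambda\triangleq\max\{\Lambda_1,\Lambda_2\}>\lambda$. The corresponding player is then on the boundary of its ball, so $-\ip{p^\star}{w^\star-c}\ge\Lambda\rho^2$. Also $\|p^\star\|\le\frac32\Lambda\rho$. The left side of (\ref{hypo}) is therefore at least $\Lambda\rho^2-\frac32\Lambda\rho r\ge\frac{13}{16}\Lambda\rho^2$. The right side is at most $(\frac3{32}+\frac{17}{128})\Lambda\rho\cdot2\rho<\frac12\Lambda\rho^2$. This is a contradiction.

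So $\Lambda_1=\Lambda_2=\lambda$ and $p^\star=-\lambda s+\lambda(c-v)$. Then $-\ip{p^\star}s\ge\lambda\|s\|(\|s\|-r)$, and (\ref{hypo}) gives
\[\lambda\|s\|\le\lambda r+\tau\|p^\star\|+(1+\tau)\|q\|,\]
which is also true when $s=0$. Since $\|p^\star\|\le\lambda\|s\|+\lambda r$, we obtain
\[(1-\tau)\|p^\star\|\le2\lambda r+(1+\tau)\|q\|.\]
The claim follows from $\frac2{1-\tau}\le3$ and $\frac{1+\tau}{1-\tau}\le1+3\tau$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm_main}}\label{p_main}

\textbf{Correctness.} Assume that all calls succeed. Let $w_0^\star$ be the last local solution of the search, and let $w_k^\star$ be the local solution of refinement round $k$. Denote their residuals by $p_k$. We show by induction that $\|p_k\|\le\epsilon/(8R)$. Lemma \ref{lem_search} gives $\|p_0\|\le\epsilon/(32R)$.

In round $k$, the center is within $r=\alpha\rho_{k-1}=2\alpha\rho_k\le\rho_k/8$ of $w_{k-1}^\star$, and the weight satisfies $\lambda\rho_k=\epsilon/R$. By the induction hypothesis, Lemma \ref{lem_refine} applies with $q=p_{k-1}$, so
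\[\|p_k\|\le(1+6C\rho_k)\|p_{k-1}\|+6\alpha\epsilon/R.\]
Since $\prod_{k\ge1}(1+6C\rho_k)\le e^{6C\rho_0}\le2$, unrolling the recursion gives
\[\|p_k\|\le2\big(\tfrac1{32}+6\alpha H\big)\frac\epsilon R=\frac\epsilon{8R},\]
which closes the induction. By (\ref{dom}), $\Gap(w_H^\star)\le\epsilon/4$. The gap is $2B$-Lipschitz and $\|\hat w-w_H^\star\|\le2^{-H}R\le\epsilon/(4B)$. Hence $\Gap(\hat w)\le\epsilon$.

\textbf{Number of queries.} In the search, $\lambda_2=\epsilon/(1024R^2)$, $\lambda_1/\lambda_2=128JK$ and $\rho_0=R/(8JK)$. In the refinement, $\lambda\ge\epsilon/R^2$ and $\lambda\rho_k=\epsilon/R$. By (\ref{cost}), every call therefore has
\begin{align*}
2^j=O\Big(H^4J^2\Big(K+\frac{LR^2}\epsilon+K^2\frac{\sigma^2R^2}{\epsilon^2}\Big)\Big).
\end{align*}
The right side is polynomial in $J$. So the requirement $j+1\le J$ is met by some $J=O\big(\log(H+K+LR^2/\epsilon+\sigma R/\epsilon)\big)$, and Theorem \ref{thm_local} applies to every call.

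By Lemma \ref{lem_search}, a successful execution makes at most $N_0=\tilde O(K^2)$ calls, including the $H$ refinement rounds. We abort if this number is exceeded, and take $\nu=\lceil8\log(N_0/\delta)\rceil$. Each call fails with conditional probability at most $\delta/N_0$, so all calls succeed with probability at least $1-\delta$. The number of queries is at most $2\nu N_0\max2^j$, which is the stated bound. \hfill$\square$

\subsection{Proof of Corollary \ref{cor_linear}}\label{p_linear}

We may enlarge $B$ so that $B\ge\mu R$. Run the algorithm with target gap $\epsilon_0=\mu R\rho_0/2$. The proof of Theorem \ref{thm_main} gives $\|p_H\|\le\mu\rho_0/16$. By the error bound, the output $c_0$ satisfies $\dist(c_0,\W^*)\le\rho_0/16+\alpha\rho_H\le\rho_0/8$. Then iterate
\[c_{k+1}=\Solve(c_k,\rho_k,\mu/12,\mu/12;1/32),\qquad k=0,1,\dots\]
By (\ref{cost}), each of these calls costs $O(\kappa)$ queries. In both phases $2^j$ is bounded by a polynomial in $J$ that does not depend on $\epsilon$. We can therefore choose one logarithmic $J$, independent of $\epsilon$, with $j+1\le J$ in all calls. The first phase then costs $\tilde O(K^3+K^2LR^2/\epsilon_0)=\tilde O(K^3\kappa)$ queries.

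Suppose that $\dist(c_k,\W^*)\le\rho_k/8$. Lemma \ref{lem_refine}, with $v\in\W^*$ nearest to $c_k$ and $q=0$, gives $\|p^\star\|\le\mu\rho_k/32$. Hence
\[\dist(c_{k+1},\W^*)\le\rho_k/32+\rho_k/32=\rho_{k+1}/8.\]
By induction, $O(\log(R/\epsilon))$ calls suffice. \hfill$\square$

\subsection{Proof of Lemma \ref{lem_param}}\label{p_param}

Let $Y(w)=\partial_\phi u(w)$. Let $Y^-(w)=\pi'(u(w))$ in case (i), and $Y^-=Y^T(YY^T)^{-1}$ in case (ii). In both cases $Y$ and $Y^-$ are bounded and Lipschitz on $\W$. So the matrix
\[M_1(w,\phi')=I+Y^-(w)\int_0^1\big[Y(\phi+t(\phi'-\phi),\theta)-Y(w)\big]\,dt\]
is Lipschitz, and it equals $I$ at $\phi'=\phi$. Writing $u=u(\phi,\theta)$ and $u'=u(\phi',\theta)$, we have
\[\zeta\triangleq M_1(\phi-\phi')=(I-Y^-Y)(\phi-\phi')+Y^-(u-u').\]
We must show that $f(w)-f(\phi',\theta)\le\ip{\nabla_\phi f(w)}\zeta$, and that $\ip n\zeta\ge0$ for all $n\in N_\Phi(\phi)$.

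\textbf{Case (i).} Differentiating the identity $\pi(u(\cdot,\theta))=\mathrm{id}$ along the segment from $\phi$ to $\phi'$ gives $(I-Y^-Y)(\phi-\phi')=0$. Let $u_t=(1-t)u+tu'$, which lies in $u(\Phi,\theta)$. The curve $\phi_t=\pi(u_t)$ stays in $\Phi$, satisfies $u(\phi_t,\theta)=u_t$, and has velocity $-\zeta$ at $t=0$. This proves $\ip n\zeta\ge0$. The function $f(\phi_t,\theta)=\ell(u_t,\theta)$ is convex in $t$, so $f(\phi',\theta)-f(w)\ge-\ip{\nabla_\phi f(w)}\zeta$.

\textbf{Case (ii).} Here $YY^-=I$, so $Y\zeta=u-u'$. By convexity,
\[\ip{\nabla_\phi f(w)}\zeta=\ip{\nabla_u\ell(u,\theta)}{u-u'}\ge f(w)-f(\phi',\theta).\]
The normal cone is nonzero only if $\phi$ is on the boundary of $\Phi$. It is then generated by $\phi-o$, where $o$ is the center of $\Phi$. In that case $\ip{\phi-o}{\phi-\phi'}\ge\frac12\|\phi-\phi'\|^2$. Since $\|M_1-I\|\le\frac{L_u}{2s}\|\phi-\phi'\|$, we conclude that
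\[\ip{\phi-o}\zeta\ge\Big(\frac12-\frac{L_uR_0}{2s}\Big)\|\phi-\phi'\|^2\ge0.\]
This completes the proof. \hfill$\square$

\end{document}
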